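# Optimal Online Node Classification on Every Graph in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online node classification, the vertices of a known graph arrive in adversarial order, and a learner predicts each binary label before seeing it. The usual measure of a labeling's difficulty is its cut weight. For a given graph and cut budget, the best possible mistake bound is the Littlestone dimension of the labelings within that budget. An efficient learner matching this bound on trees has been known since 2009, but the question has remained open for general graphs. We give a polynomial-time learner that matches it, up to a universal constant, on every weighted undirected graph. The learner is not told the budget, and the comparison is made at the exact cut weight of the target. Small cuts are learned by a vote among nearest-neighbor rules on random contractions of the graph. Large cuts are reduced to small ones through a hierarchy of well-linked sets.

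## 1 Introduction

Many prediction problems come with a graph of similarities. Web pages link to related pages, interacting proteins share functions, and nearby feature vectors tend to share a class. In each case we expect the edges joining differently labeled vertices to have small total weight. A basic question is how many prediction mistakes this assumption leaves unavoidable.

The answer depends on the graph. A cut of one edge costs a constant number of mistakes on a star and about $\log_2 n$ mistakes on a path. Cesa-Bianchi, Gentile and Vitale [7] gave an efficient learner that is optimal up to a constant on every unweighted tree. On general graphs, the known efficient learners have guarantees in terms of resistances, spanning trees or the number of vertices. These guarantees can exceed the optimum by an unbounded factor.

The obstacle is computational. The optimal learner [10] compares the Littlestone dimensions of exponentially large families of cuts. We show that its performance can be matched, up to a constant, in polynomial time.

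### 1.1 Problem Setup

Let $G=(V,E,w)$ be a connected simple undirected graph with $n\ge2$ vertices and positive rational weights. We identify a labeling with the set of vertices labeled $1$. Write $w(A,B)$ for the weight between disjoint sets, $\partial A$ for the edges leaving $A$, and $\mathrm{cut}(A)=w(A,V\setminus A)$.

The learner knows $G$. In each round an adversary presents a new vertex, the learner predicts its label, and its label under the target $C\subseteq V$ is revealed. Define
$$\mathcal C(\rho)=\{A\subseteq V:\mathrm{cut}(A)\le\rho\},\qquad d(\rho)=\mathrm{Ldim}\,\mathcal C(\rho).$$
Here $\mathrm{Ldim}\,\mathcal F$ is the largest depth of a complete binary tree of vertex queries in which every branch is consistent with a member of $\mathcal F$. The two constant labelings give $d(\rho)\ge1$. Our goal is $O(d(\mathrm{cut}(C)))$ mistakes. All constants hidden by $O(\cdot)$ are universal.

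For a function $h$ on the vertices, $\nabla_eh$ is its difference across the edge $e$, and $\|\nabla h\|_p^p=\sum_e w_e|\nabla_eh|^p$.

### 1.2 Contributions

Section 3 recalls the lower bound and the available efficient guarantees. Section 4.1 gives a learner whose running time is exponential only in the suitably scaled cut weight. Sections 4.2–4.4 reduce the general problem to instances in which that weight is $O(\log n)$. Section 5 contains the main result, Theorem 8, which establishes constant-factor optimality on every graph and at every budget simultaneously. Section 6 evaluates the bound on two graph families and shows why the exact budget matters. Proofs are in the Appendix.

## 2 Related Work

**Online prediction on graphs.** Blum and Chawla [1] used cut size as a complexity measure for graph labelings. Online guarantees have come from Laplacian kernels [2, 3], path embeddings [4], online routing [5], $p$-seminorm interpolation [6] and the zero-temperature Ising model [9]. The closest result to ours is the optimal tree learner of [7]. Cesa-Bianchi et al. [8] handle weighted graphs through random spanning trees. Their optimality holds up to logarithmic factors and concerns a different parameter, the cut size weighted by effective resistance.

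**Dimensions of cut classes.** VC dimensions of families of small cuts were studied in network failure detection [12]. For general classes, the Littlestone dimension is hard to approximate under standard complexity assumptions [13]. The natural Bayesian approach for cuts requires Ising computations with labels of both signs, for which no efficient approximation scheme is known [14].

**Contraction and decomposition.** Random contraction is due to Karger (see [15]), and our vote resembles the random-cluster representation of the Ising model [22]. Decompositions into sets that are well linked to their boundaries appear in [16, 17]. To test linkedness, we use the fact that a small cut crosses few edges of a suitable random spanning tree, as in [7, 18], together with the depth-first ordering of [4]. Our interpolation rule adapts that of [6], and our treatment of common ancestors parallels the fork nodes of [7].

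## 3 A Lower Bound and Known Results

The benchmark $d(\rho)$ applies even to learners that know $\rho$ and have unlimited time.

**Theorem 1** ([10, 11]). *The least worst-case number of mistakes of a deterministic learner on $\mathcal C(\rho)$ is $d(\rho)$. Every randomized learner makes at least $d(\rho)/2$ mistakes in expectation on some sequence consistent with $\mathcal C(\rho)$.*

**Proposition 2.** *On unweighted graphs, targets in $\mathcal C(\rho)$ can be learned in polynomial time with*

1. *$O(d(\rho))$ mistakes if the graph is a tree [7];*
2. *$O(1+\rho\log n)$ mistakes [4, 5];*
3. *$O((1+\rho)(1+R_G))$ mistakes, where $R_G$ is the largest effective resistance between two vertices [3].*

Section 6 gives a graph on which $d(\rho)\le3$ while the last two bounds diverge.

## 4 Method

We build two learners and a decomposition that decides which one predicts in each round. We use the following standard tools.

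**Proposition 3.**

1. *(Weighted majority [19].) Give experts initial weights $p_i$ and predict by weighted vote. Whenever the vote errs, halve the weights of the erring experts. After $M$ mistakes, $\sum_i p_i2^{-m_i}\le(3/4)^M\sum_ip_i$, where $m_i$ counts the rounds on which both the vote and expert $i$ erred.*
2. *(Gomory–Hu tree [20].) One can compute in polynomial time a tree on $V$ such that deleting any tree edge $uv$ defines a minimum $u$–$v$ cut of $G$. The weight of this cut is called the value of the edge.*
3. *(Tree packing [21].) If the minimum cut is at least $1$, one can compute in polynomial time a distribution on polynomially many spanning trees in which each edge $e$ appears with probability at most $2w_e$.*

### 4.1 The Contraction Learner

A *sample of rate $\beta$* places an independent $\mathrm{Poisson}(\beta w_e)$ number of marks on each edge $e$. A set $A$ is *closed* in a sample $\omega$ if $\partial A$ has no marks. Let $\kappa_\omega(u,v)$ be the least cut weight of a closed set separating $u$ and $v$, or $\infty$ if there is none. This is a minimum cut in the graph with the marked edges contracted. For every $\theta$, the relation $\kappa_\omega(u,v)>\theta$ is an equivalence relation.

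The *contraction learner* has a budget $s$ and a failure probability $\alpha$. For a large universal constant $c$, it draws
$$N=\lceil c\,n^2(n+\ln(1/\alpha))e^{2s}\rceil$$
independent samples of rate $2$. It records its first example, on which it predicts arbitrarily. After that it records exactly the examples on which it errs. Each sample $\omega$ is an expert that predicts, at $v$, the label of a recorded vertex $u$ maximizing $\kappa_\omega(u,v)$. The experts are combined by weighted majority with equal initial weights. Ties are broken by a fixed rule.

**Anchors.** Given $Q\subseteq V$ and $b>0$, call $v$ *$b$-exposed* in a sample if some closed set of cut weight at most $b$ contains $v$ and avoids $Q$. Call $Q$ a *$b$-anchor* if every vertex is $b$-exposed with probability at most $1/10$ at rate $1$. The learner does not need to know an anchor.

**Proposition 4.** *With probability at least $1-\alpha$, the following holds for all $B\subseteq V$ with $\mathrm{cut}(B)\le s$. Suppose that $Q$ is a $b$-anchor and that either*

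*(i) $\mathrm{cut}(B)\le b/8$, or*

*(ii) $\mathrm{cut}(B)=2b\ge300\,d(2b)$.*

*Then the contraction learner makes $O(1+|Q|+\mathrm{cut}(B))$ mistakes on every sequence labeled by $B$ or by its complement.*

### 4.2 A Hierarchy of Linked Sets

In this subsection and the next, the graph has minimum cut at least $1$, and $L$ is a positive integer with $e^L\ge w(E)+n+L$. A set $S$ is *thin* if $\mathrm{cut}(S)\le L$. It is *linked* if
$$\min\{w(B,V\setminus S),\,w(S\setminus B,V\setminus S)\}\le12\,w(B,S\setminus B)\quad\text{for all }B\subseteq S.$$

A *hierarchy* is a rooted tree of sets, called nodes. Its root is $V$, its leaves are the singletons, and every internal node is partitioned by at least two children. For an internal node $X$, form a graph $H_X$ as follows. Contract each child of $X$ to a vertex. Then merge $V\setminus X$ with the child containing the first vertex of $X$, and call the resulting vertex $o$.

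**Proposition 5.** *In time $2^{O(L)}$ times a polynomial in the input length, one can construct a hierarchy whose internal nodes are thin and linked and satisfy*
$$|h(S)-h(o)|\le42\left(\|\nabla h\|_2+\frac{\|\nabla h\|_1}{L}\right)\tag{1}$$
*for every function $h$ on $H_X$ and every vertex $S$ of $H_X$.*

### 4.3 The Interpolation Learner

The *interpolation learner* at $X$ predicts labels for the children of $X$. It adds two terminals $\mathbf 0$ and $\mathbf 1$ to $H_X$, and joins $o$ to $\mathbf 0$ by an edge of weight $L$. Among $[0,1]$-valued functions with $x(\mathbf 0)=0$ and $x(\mathbf 1)=1$, it minimizes
$$\mathcal E(x)=\sum_ew_e\,\varphi(\nabla_ex),\qquad\varphi(z)=z^2+|z|^{1+1/L}.$$
At a child $S$, it computes $x(S)$ to within $1/10$ and rounds the result. After a mistake with true label $y$, it adds a unit edge from $S$ to the terminal $y$. It is never again asked about that child.

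**Proposition 6.** *The number of mistakes of the interpolation learner is at most $2\cdot10^6$ times the minimum weight of a cut separating the terminals in its final graph.*

### 4.4 The Full Learner

A *base learner* has two parameters, both powers of two. The parameter $r$ is a guess for the cut weight, and $k$ is a guess for a multiple of the optimal mistake bound.

**Scaling.** Multiply all weights by $k/r$ and cap them at $2k$. Let $L$ be the least positive integer with $e^L\ge2kn^2+4n+L$. If $k\le1600L$, run the contraction learner with $s=1600L$. Otherwise continue as follows.

**Wiring.** Fix a vertex $v_0$ and visit every other vertex $v$ once. Estimate, to within $0.02$, the probability that $v$ is $100L$-exposed with respect to $\{v_0\}$ in the current graph at rate $1$. If the estimate is at least $0.08$, add an edge $vv_0$ of weight $3$. On the resulting graph $\hat G$, build the hierarchy and draw one collection of samples with $s=12L$. All contraction learners below share these samples.

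**Regions.** Maintain a set of *active* internal nodes that is closed under least common ancestors. Initially only $V$ is active. An inactive child $S$ of an active node contains at most one maximal active node, called its *hole*. The *region* of $S$ is $S$ minus its hole, or $S$ itself if it has no hole. The regions partition $V$.

Suppose the presented vertex lies in the region of a child $S$ of $X$. The interpolation learner at $X$ predicts until it errs on $S$. That example becomes the first example of a new contraction learner, which then takes over the region.

**Refinement.** For a subset $A$ of a region $R$, let $\mathrm{val}(A)$ be the least weight of edges cut *inside $A$* by a labeling consistent with the examples recorded by the learner of $R$. This is a minimum cut computation. As soon as $\mathrm{val}(R)>10L$ for the region $R$ of $S$, do the following.

1. Choose a minimal node $X'\subseteq S$ with $\mathrm{val}(R\cap X')>5L$.
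2. Activate $X'$. If $S$ has a hole, also activate the least common ancestor of $X'$ and the hole.
3. Discard the learner of $R$. If $S$ is still inactive, give its smaller region a new contraction learner.

Each newly active node starts a new interpolation learner. The active set remains closed under least common ancestors, and $R$ is the only region that is subdivided.

**Choosing the parameters.** Call $r$ *admissible* if the Gomory–Hu values of $G$ that are at most $r$ sum to more than $r/2$. Run a base learner for every admissible $r$ and every $k=2^j$ with $2\le k\le1200n$. The learner using the $i$th smallest admissible $r$ gets weight $2^{-i-j}$. Add an expert of weight $1$ that repeats the first label it sees, and combine all of these by weighted majority.

## 5 Theoretical Analysis

Proposition 4 is useful only when a small anchor exists. The next result obtains one from the Littlestone dimension, without enlarging the budget.

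**Theorem 7.** *Suppose $\rho\ge300\,d(\rho)$. There is a set $Q$ with $|Q|\le d(\rho)$ with respect to which every vertex is $(\rho/2)$-exposed with probability at most $1/100$ at rate $1$.*

The hypothesis is only a choice of scale for the weights. In the proof, an exposed vertex lets an adversary force mistakes at a constant cost in cut weight per mistake. We can now state the main result.

**Theorem 8.** *For every $G$ and every $\alpha\in(0,1)$, the learner of Section 4.4 runs in time polynomial in the input length and $\log(1/\alpha)$. It uses randomness only before the first round. With probability at least $1-\alpha$, simultaneously for every target $C$ and every order of presentation, it makes*
$$O\big(d(\mathrm{cut}(C))\big)$$
*mistakes.*

On this event the learner is a deterministic strategy, and the guarantee holds even against an adversary who sees its random bits. Theorem 1 gives the following consequence.

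**Corollary 9.** *Suppose that some learner, possibly randomized and computationally unbounded, guarantees at most $M$ expected mistakes on $\mathcal C(\rho)$. On the event of Theorem 8, our learner makes $O(M)$ mistakes on $\mathcal C(\rho)$.*

## 6 Specific Graph Models

The graphs in this section are unweighted.

### 6.1 Expanders

**Corollary 10.** *Suppose $G$ has maximum degree $\Delta$ and $\mathrm{cut}(A)\ge\eta\min\{|A|,n-|A|\}$ for all $A$. For $\rho\le\Delta n$,*
$$\lfloor\rho/\Delta\rfloor\le d(\rho)\le2\rho/\eta+1.$$

On bounded-degree expanders, our learner therefore makes $O(1+\rho)$ mistakes.

### 6.2 Narrow Tori

**Corollary 11.** *On the $3\times\ell$ torus with $\ell\ge3$, we have $d(4)\le3$ and $d(6)\ge\lfloor\log_2(\ell-1)\rfloor$.*

At budget $4$, our learner makes $O(1)$ mistakes, whereas the general bounds in Proposition 2 have orders $\log n$ and $n$. The example also shows that a guarantee of the form $O(d(3\rho/2))$ can be worse than $O(d(\rho))$ by a factor of order $\log n$.

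## 7 Conclusions

On every weighted undirected graph, a polynomial-time learner attains the optimal mistake bound for cut-bounded labelings up to a universal constant. The constant and the degree of the polynomial are very large, so the result concerns what is possible in polynomial time rather than a practical method. A practical algorithm with this guarantee remains open, as do the analogous questions for directed cuts and for agnostic regret.

## Appendix

We use three elementary properties of the Littlestone dimension. It is monotone in the family. It is at least the size of any shattered set. If both restrictions of a family at a vertex are nonempty, then one of them has strictly smaller dimension.

### A.1 Proof of Theorem 7

Fix a family $\mathcal F$ of vertex sets in a weighted graph, not necessarily connected. For a partial labeling $\sigma$, let $z(\sigma)$ be the probability at rate $1$ that some closed member of $\mathcal F$ is consistent with $\sigma$. When $z(\sigma)>0$, call $v$ *balanced* if $z(\sigma,v\mapsto y)\ge z(\sigma)/10$ for both labels $y$.

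**Lemma 12.** *Suppose $z(\sigma)>0$ and no vertex is balanced. There is a set $A$ with $\mathrm{cut}(A)\le3\ln(1/z(\sigma))$ such that $z(\sigma,v\mapsto A(v))>0$ for every $v$. In particular, $A$ is consistent with $\sigma$.*

*Proof.* Each vertex $v$ has a label $y$ with $z(\sigma,v\mapsto y)<z(\sigma)/10$. Let $A(v)$ be the other label. Then $z(\sigma,v\mapsto A(v))>0$.

Let $\Omega$ be the event defining $z(\sigma)$, and fix $e\in\partial A$. Conditionally on $\Omega$, with probability at least $4/5$, every closed consistent member of $\mathcal F$ agrees with $A$ at both ends of $e$. In that case, adding a mark to $e$ destroys $\Omega$. Adding a mark can never create $\Omega$.

Let $N_e$ be the number of marks on $e$. The Poisson identity $\mathbb E[N_eg(N_e)]=w_e\mathbb E[g(N_e+1)]$ gives $\mathbb E[N_e\mid\Omega]\le w_e/5$. The sum $T=\sum_{e\in\partial A}N_e$ is Poisson with mean $m=\mathrm{cut}(A)$. By Jensen's inequality,
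$$e^{-m/5}\le\mathbb E[e^{-T}\mid\Omega]\le\frac{e^{-(1-1/e)m}}{z(\sigma)}.$$
Since $1-1/e-1/5>1/3$, the claim follows. ∎

**Lemma 13.** *Suppose $\mathrm{Ldim}\,\mathcal F\le d$ and the minimum $u$–$v$ cut has weight $\lambda$. Then $z(u\mapsto1,v\mapsto0)\le10^de^{-\lambda/3}$.*

*Proof.* Let $\sigma_0=(u\mapsto1,v\mapsto0)$, and assume $z(\sigma_0)>0$. While a balanced vertex exists, give it a label that lowers the dimension of the consistent subfamily. After at most $d$ steps we reach a labeling $\sigma$ with no balanced vertex and $z(\sigma)\ge10^{-d}z(\sigma_0)$. The set in Lemma 12 separates $u$ and $v$, so $z(\sigma)\le e^{-\lambda/3}$. ∎

*Proof of Theorem 7.* Put $d=d(\rho)$, and suppose that no suitable $Q$ exists. We force $d+1$ mistakes from an arbitrary deterministic learner on $\mathcal C(\rho)$, contradicting Theorem 1.

The adversary always contradicts the prediction, and stops at mistake $d+1$. It works in phases. At the start of a phase, let $Q$ be the set of presented vertices, so $|Q|\le d$. We maintain a set $D$ consistent with all answers so far and satisfying
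$$\mathrm{cut}(D)\le3|Q|\ln100\le\rho/2.$$
Initially $Q=D=\emptyset$.

Let $\mathcal F=\{F:F\cap Q=\emptyset,\ \mathrm{cut}(F)\le\rho/2\}$. By assumption, some vertex $v$ has $z(v\mapsto1)>1/100$. Also $z(v\mapsto0)=1$, because $\emptyset\in\mathcal F$. Present $v$, and then present balanced vertices for as long as they exist. The partial labeling $\sigma$ records whether each answer in this phase differs from $D$.

After $t$ rounds of the phase, $z(\sigma)\ge100^{-t}>0$. All answers so far are therefore consistent with $D\triangle F$ for some $F\in\mathcal F$. This set has cut weight at most $\mathrm{cut}(D)+\mathrm{cut}(F)\le\rho$.

If the phase ends after $t$ rounds, Lemma 12 supplies a set $A$ consistent with $\sigma$ and satisfying $\mathrm{cut}(A)\le3t\ln100$. It avoids $Q$, since $z(\sigma,q\mapsto1)=0$ for $q\in Q$. Replacing $D$ by $D\triangle A$ restores the invariant. Every phase has at least one round, so the adversary reaches $d+1$ mistakes. ∎

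### A.2 Proof of Proposition 4

**Lemma 14.** *Suppose that every two of $K\ge1$ given vertices are separated by a cut of weight at most $a$. There is a partition into $K$ parts, each containing one of these vertices, in which at least $K/2$ parts have cut weight at most $4a$.*

*Proof.* Repeatedly split a part containing two given vertices by intersecting it with a cut that separates them. Each split adds at most $a$ to the weight between parts. The cut weights of the final parts sum to at most $2Ka$. Apply Markov's inequality. ∎

**Lemma 15.** *Let $B$ and the $b$-anchor $Q$ satisfy (i) or (ii) of Proposition 4. Let $\omega$ be a sample of rate $2$ conditioned on $B$ being closed. Using auxiliary randomness, one can define $Y\subseteq V$ and an integer $0\le K\le n$ such that:*

- *$V\setminus Y$ meets at most $K$ classes of the relation $\kappa_\omega>\mathrm{cut}(B)$;*
- *$\mathbb P(v\in Y)\le1/5$ for every $v$;*
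- *$\mathbb EK\le16+2|Q|+4\,\mathrm{cut}(B)$.*

*Proof.* Take independent samples $\omega_1,\omega_2$ of rate $1$. Obtain $\omega$ by superposing them and erasing the marks on $\partial B$. Let $Y_1$ be the set of vertices that are $b$-exposed in $\omega_1$ before erasure. Thus $\mathbb P(v\in Y_1)\le1/10$.

Form $G'$ by deleting $\partial B$ and contracting the remaining edges marked by $\omega_1$. Call two vertices equivalent if no cut of $G'$ of weight at most $b/8$ separates them. From each class meeting $V\setminus Y_1$, choose a representative outside $Y_1$. Let $K$ be the number of representatives.

If $K\ge1$, apply Lemma 14 in $G'$. At least $K/2$ parts have cut weight at most $b/2$ in $G'$. Since its representative is not exposed, each such part must satisfy one of the following:

- It meets $Q$. There are at most $|Q|$ such parts.
- An edge of $\partial B$ marked by $\omega_1$ leaves it. There are at most $2T$ such parts, where $T$ is the number of $\omega_1$-marks on $\partial B$.
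- Edges of $\partial B$ of total weight more than $b/2$ leave it. There are at most $8$ such parts, because $\mathrm{cut}(B)\le2b$.

Hence $K\le2|Q|+4T+16$, which gives the bound on $\mathbb EK$.

For $v\notin Y_1$, let $u$ be its representative. In case (i), $\kappa_\omega(u,v)>b/8\ge\mathrm{cut}(B)$, and we take $Y=Y_1$.

In case (ii), condition on $\omega_1$ and put $d=d(2b)$. Apply Lemma 13 in $G'$, with the sample $\omega_2$, to the members of $\mathcal C(2b)$ that are unions of vertices of $G'$. This family is closed under complementation and has dimension at most $d$. Therefore
$$\mathbb P\big(\kappa_\omega(u,v)\le2b\mid\omega_1\big)\le10^de^{-b/24}\le(10e^{-6.25})^d<1/10.$$
Obtain $Y$ by adding to $Y_1$ the vertices $v$ for which this event occurs. ∎

*Proof of Proposition 4.* Fix an eligible $B$, together with a smallest anchor $Q$ for which (i) or (ii) holds. Call a sample *good* if $B$ is closed in it. This has probability $p=e^{-2\mathrm{cut}(B)}\ge e^{-2s}$. Attach independent copies $(Y_i,K_i)$ from Lemma 15 to the good samples.

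By the Chernoff and Hoeffding inequalities, all of the following hold except with probability $e^{-Np/8}+ne^{-Np/100}+e^{-Np/n^2}$:

- There are at least $Np/2$ good samples.
- Every vertex belongs to $Y_i$ for at most a fraction $0.3$ of them.
- Their average $\bar K$ of $K_i$ is at most $17+2|Q|+4\,\mathrm{cut}(B)$.

For large $c$, the failure probability is at most $\alpha2^{-n}$. A union bound covers every $B$.

A good expert is correct at $v$ whenever some recorded vertex lies in the class of $v$. Indeed, the vertex $u$ it copies then has $\kappa_\omega(u,v)>\mathrm{cut}(B)$, so the closed set $B$ cannot separate $u$ and $v$.

Let $U$ be the set of vertices after the first on which the vote errs, and put $M=|U|$. Every vertex of $U$ is recorded, so a good expert has $m_i\le K_i+|U\cap Y_i|$. The average of $m_i$ over good experts is at most $\bar K+0.3M$. Proposition 3(1) and Jensen's inequality give
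$$M\log_2(4/3)\le\log_2(2/p)+\bar K+0.3M.$$
Since $\log_2(4/3)>0.41$, we obtain $M=O(1+|Q|+\mathrm{cut}(B))$. ∎

### A.3 Proof of Proposition 5

The root is trivially thin and linked. It suffices to construct the children of one non-singleton node $X$ and then recurse. Start with the partition of $X$ into singletons, and call its parts *cells*. For a subset $B$ of a cell $S$, write $a(B)=w(B,V\setminus S)$. We use two moves.

- *Split* a cell $S$ into nonempty sets $B$ and $S\setminus B$ if $w(B,S\setminus B)\le\frac14\min\{a(B),a(S\setminus B)\}$.
- *Merge* a union of cells $U\subsetneq X$ if $U$ is thin and $\mathrm{vol}(U)\ge2\,\mathrm{cut}(U)^{3/2}$. Here $\mathrm{vol}(U)$ is the sum of the cut weights of the cells in $U$.

A split does not increase the cut weight of either part. Thus all non-singleton cells remain thin, and there are always at least two cells.

**Termination.** Consider the potential $\sum_S\mathrm{cut}(S)^{3/2}$, which is initially at most $(2e^L)^{3/2}$. All nontrivial cuts have weight at least $1$, so a merge lowers it by at least $\mathrm{vol}(U)-\mathrm{cut}(U)^{3/2}\ge1$.

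For a split, let $a=a(B)\le a'=a(S\setminus B)$. Since $1\le\mathrm{cut}(B)\le5a/4$, we have $a\ge4/5$. The potential falls by at least
$$(a+a')^{3/2}-(a'+a/4)^{3/2}-(5a/4)^{3/2}\ge\big(2^{3/2}-2(5/4)^{3/2}\big)a^{3/2}>1/50,$$
where we used that the left side increases with $a'$. There are therefore $2^{O(L)}$ moves.

**Finding a split.** Let $S$ be a non-singleton cell. For each tree in Proposition 3(3), list the vertices of $S$ in depth-first order. Lay out their masses $a(\{v\})$ consecutively on an interval of length $\mathrm{cut}(S)\le L$. Divide the interval into blocks of length $1/96$, the last possibly shorter.

For each set $J$ of blocks, let $a_J$ be the part of the measure $a$ lying in those blocks. Use one minimum cut to minimize
$$\Theta_J(B')=w(B',S\setminus B')+a_J(S\setminus B')+(a-a_J)(B')$$
over $B'\subseteq S$, and test whether the minimizer gives a split. There are $2^{O(L)}$ choices of $J$ per tree.

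This search succeeds whenever $S$ is not linked. In that case, some $B$ has $m:=a(B)\le a(S\setminus B)$ and $w(B,S\setminus B)<m/12$. In particular, $\mathrm{cut}(B)\le2m$. Some tree has at most $4m$ edges in $\partial B$. A depth-first traversal uses each tree edge twice, so membership in $B$ changes at most $8m$ times along the list. Hence at most $8m$ blocks contain mass from both sides.

Let $J$ consist of the blocks occupied entirely by $B$. Then $\Theta_J(B)\le m/12+8m/96=m/6$. Every $A\subseteq S$ satisfies $|a(A)-a_J(S)|\le\Theta_J(A)$. The minimizer $B'$ therefore has $|a(B')-m|\le m/3$. Both $a(B')$ and $a(S\setminus B')$ are at least $2m/3$, while $w(B',S\setminus B')\le m/6$. This gives a split.

**Finding a merge.** Form $H_X$ from the current cells. For each vertex $S\ne o$, minimize
$$\mathcal N(h)=\|\nabla h\|_2+\|\nabla h\|_1/L$$
to additive accuracy $1/42$, over $[0,1]$-valued $h$ with $h(S)=1$ and $h(o)=0$. Test whether any level set $U_\tau=\{h>\tau\}$, $0\le\tau<1$, gives a merge. These sets are nonempty proper unions of cells.

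Suppose that none does. By the coarea formula, the levels with $\mathrm{cut}(U_\tau)>L$ have measure at most $\|\nabla h\|_1/L$. Among the other levels, let $\mu_j$ be the measure of those with $\mathrm{vol}(U_\tau)\in[2^j,2^{j+1})$, for $j\ge0$. Their cuts exceed $2^{2(j-1)/3}$. The edges touching the largest of these sets have total weight at most $2^{j+1}$. Coarea and Cauchy–Schwarz give
$$\mu_j\,2^{2(j-1)/3}\le2^{(j+1)/2}\|\nabla h\|_2.$$
Since $\sum_{j\ge0}2^{(7-j)/6}<21$, summing over all levels yields $1\le21\,\mathcal N(h)$. The exact minimum is thus at least $1/42$. Clipping, translating and rescaling give (1) for arbitrary functions.

When neither search finds a move, all cells are linked and (1) holds. ∎

### A.4 Proof of Proposition 6

We show that each mistake raises the minimum energy by at least $10^{-6}$. This suffices, because the initial minimum is zero and the energy of a binary function is twice its cut weight. Throughout, the graph has total weight at most $e^L$.

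Let $x$ and $x'$ be the minimizers before and after a mistake at $S$ with label $y$. Then $|x(S)-y|\ge2/5$. With $\mathcal E$ denoting the old energy, the increase is
$$\varphi(x'(S)-y)+D,\qquad D=\mathcal E(x')-\mathcal E(x)\ge0.$$
If $|x'(S)-y|\ge1/5$, we are done. Otherwise, choose the sign of $h=\pm(x'-x)$ so that $h(S)\ge1/5$. The function $h$ vanishes at both terminals. All gradients and cuts below refer to the old graph.

For $0<|z|\le m$ and $m\ge e^{-L}$, the second derivative of $|z|^{1+1/L}$ is at least $1/(eLm)$. First-order optimality of $x$ and Taylor's formula give
$$D\ge\|\nabla h\|_2^2+\frac1{6L}\sum_e\frac{w_e|\nabla_eh|^2}{|\nabla_ex|+|\nabla_eh|+e^{-L}}.\tag{2}$$
We may assume $D\le860^{-2}$, since otherwise we are again done.

For $0\le\tau\le1/10$, put $g_\tau=(h-\tau)_+$, $U_\tau=\{h>\tau\}$ and $W(\tau)=\|\nabla g_\tau\|_1$. Then $W'(\tau)=-\mathrm{cut}(U_\tau)$ almost everywhere. The edge from $o$ to $\mathbf 0$ gives $g_\tau(o)\le W(\tau)/L$. By (1) and (2),
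$$\frac1{10}\le g_\tau(S)\le43\left(\frac1{860}+\frac{W(\tau)}L\right),\qquad\text{so}\qquad W(\tau)\ge\frac L{860}.\tag{3}$$

Next we use a Caccioppoli-type comparison. The set $U_\tau$ contains no terminal, so replacing $x$ by zero on $U_\tau$ is feasible. By minimality, the edges touching $U_\tau$ carry energy at most $2\,\mathrm{cut}(U_\tau)$ under $x$. Using $|z|\le e|z|^{1+1/L}+e^{-L}$ and $\mathrm{cut}(U_\tau)\ge1$, we obtain
$$\sum_{e\text{ touching }U_\tau}w_e\big(|\nabla_ex|+e^{-L}\big)\le6\,\mathrm{cut}(U_\tau)+2\le8\,\mathrm{cut}(U_\tau).$$

Each summand in (2) is increasing in $|\nabla_eh|$, and $|\nabla_eg_\tau|\le|\nabla_eh|$. Cauchy–Schwarz over the edges touching $U_\tau$ therefore gives
$$6LD\ge\frac{W^2}{-8W'+W},\qquad\text{that is,}\qquad\frac1{6LD}\le8\left(\frac1W\right)'+\frac1W.$$
Integrate over $[0,1/10]$ and apply (3). This yields $1/(60LD)\le(6880+86)/L$, so $D>10^{-6}$. ∎

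### A.5 Proof of Theorem 8

A constant target costs the extra expert at most one mistake, and hence costs the full learner $O(1)$ mistakes. Assume that $C$ is not constant. Put $\rho_0=\mathrm{cut}(C)$ and $d=d(\rho_0)$.

**The parameter list.** A Gomory–Hu value $\lambda$ satisfies $\sum_{r\ge\lambda}\lambda/r\le2$, where $r$ ranges over powers of two. Consequently, if $m$ tree edges have value at most $x$, then at most $4m$ admissible numbers are at most $x$. In particular, there are $O(n\log n)$ base learners.

Let $r$ satisfy $r/2<\rho_0\le r$. Up to complementation, $C$ is the symmetric difference of the fundamental cuts of the tree edges it separates. Each of these edges has value at most $\rho_0$, and their values sum to at least $\rho_0$. Hence $r$ is admissible.

At most $d$ tree edges have value at most $\rho_0/(d+1)$. Otherwise, $d+1$ of their fundamental sets would span a $(d+1)$-dimensional subspace of $\mathbb F_2^V$ inside $\mathcal C(\rho_0)$. Such a subspace shatters $d+1$ vertices. It follows that $r$ has rank at most $4d+\log_2(d+1)+2=O(d)$ among the admissible numbers.

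Take $k\in[600d,1200d)$. The base learner $(r,k)$ has initial weight $2^{-O(d)}$, and the total initial weight is at most $2$. By Proposition 3(1), it suffices to prove that this base learner makes $O(d)$ mistakes.

**Randomness and running time.** Every base learner has $L=O(\log n)$. Its sample collection and hierarchy thus have polynomial size and construction time. Exposure with respect to $\{v_0\}$ is tested by one minimum cut, so polynomially many trials give the wiring estimates. Each round requires polynomially many minimum cuts and approximate convex minimizations. The quadratic term in $\mathcal E$ converts accuracy in energy into accuracy in each coordinate with polynomial loss.

Divide $\alpha$ among all wiring estimates and all applications of Proposition 4, and condition on their success. This event does not depend on the target. If failed estimates leave a minimum cut below $1$, that base learner simply predicts $0$.

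From now on, weights are scaled and capped. The target has cut weight $\rho\in(k/2,k]$, so $300d\le\rho<1200d$. Capping changes neither $\mathcal C(\rho)$ nor the weights of its cuts, and this family has dimension $d$. Let $Q$ be the set from Theorem 7.

If $k\le1600L$, Proposition 4(ii) with $B=C$ and $b=\rho/2$ gives $O(d)$ mistakes. We may therefore assume $k>1600L$, so $\rho>800L$.

**Claim 16.** *In $\hat G$, the set $\{v_0\}$ is a $100L$-anchor, the minimum cut is at least $1$, and the target has cut weight at most $2\rho$.*

*Proof.* Adding edges can only reduce exposure probabilities. An unwired vertex is exposed with probability at most $0.1$, and a wired vertex with probability at most $e^{-3}$. This proves the first statement. A nontrivial cut of weight less than $1$ would be closed with probability more than $1/e$, contradicting it.

Let $v_1,\dots,v_m$ be the wired vertices in order, and draw a fresh sample of rate $1$ on $\hat G$. Let $J$ consist of the indices $j$ for which $v_j$ is $100L$-exposed with respect to $\{v_0\}$ in the graph just before its wiring, and its own added edge is marked. These two events are independent, so
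$$\mathbb E|J|\ge0.06(1-e^{-3})m\ge0.057m.$$

If $i<j$ both belong to $J$, the set exposing $v_j$ excludes $v_i$, because $v_i$ has a marked edge to $v_0$. Thus the vertices indexed by $J$ are pairwise separated by closed sets of cut weight at most $100L$ in the unwired graph.

Apply Lemma 14 in that graph after contracting its marked edges. At least $|J|/2$ of these vertices lie in disjoint closed sets of cut weight at most $400L\le\rho/2$. At most $d$ of the sets meet $Q$. The vertices in the remaining sets are $(\rho/2)$-exposed with respect to $Q$. Taking expectations gives $0.0285m\le d+0.01m$, so $m\le55d$. Wiring therefore adds at most $165d\le\rho$ to the target's cut. ∎

We now work in $\hat G$. Let $t(A)$ be the weight of the edges of $\partial C$ with both ends in $A$. This function is superadditive on disjoint sets, and $\mathrm{val}(A)\le t(A)$.

**Claim 17.** *There are at most $\rho/(2L)$ refinements, and hence $O(\rho/L)$ active nodes.*

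*Proof.* Consider a refinement of $R$ at $X'$. We show that every new region $R'$ satisfies $t(R')\le t(R)-4L$. Such a region is either disjoint from $X'$ or contained in a child $S'$ of $X'$.

In the first case, use $t(R\cap X')>5L$. In the second case, if $S'$ is a singleton, use $t(R')=0$ and $t(R)>10L$. Otherwise $S'$ is thin, and minimality of $X'$ gives
$$10L<\mathrm{val}(R)\le\mathrm{val}(R\cap S')+\mathrm{val}(R\setminus S')+L\le6L+t(R\setminus S').$$

It follows that $\sum_R(t(R)-4L)_+$ falls by at least $4L$ at each refinement. If no new region has $t>4L$, this follows from $t(R)>10L$. If exactly one does, it follows from the inequality just proved. If at least two do, it follows from superadditivity. The sum is initially at most $2\rho$, and each refinement activates at most two nodes. ∎

**Mistakes of the contraction learners.** Each contraction learner makes $O(L)$ mistakes. This is trivial for a singleton region. Any other region $R$ has $\mathrm{cut}(R)\le2L$. Apart from a possible last example that triggers refinement, its recorded examples are consistent with some $B\subseteq R$ cutting weight at most $10L$ inside $R$. Thus $\mathrm{cut}(B)\le12L\le100L/8$. Replaying these examples reproduces the learner's run, so Proposition 4(i) applies to $B$.

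By Claim 17, the refined regions and the final regions with holes together cost $O(\rho)$ mistakes.

Now let $S$ be a final region without a hole. If $C$ is constant on $S$, every expert copies the correct label from the first example, and the contraction learner makes no mistakes. Set $B_S=\emptyset$ in this case.

Otherwise, let $B_S$ be whichever of $S\cap C$ and $S\setminus C$ sends less weight outside $S$. Linkedness gives
$$w(B_S,V\setminus S)\le12\,t(S),\qquad1\le\mathrm{cut}(B_S)\le13\,t(S).\tag{4}$$
If $\mathrm{cut}(B_S)\le12L$, Proposition 4(i) gives $O(t(S))$ mistakes. If not, the bound $O(L)$ is already $O(t(S))$. The final regions are disjoint, so these mistakes sum to $O(\rho)$.

**Mistakes of the interpolation learners.** At the end of the sequence, call a child of an active node $X$ *special* if it is active or contains an active node. Call the other children *ordinary*. Let $s_X$ be the number of special children, and let $O_X$ be the union of the ordinary ones. The sets $O_X$ are disjoint. Moreover, $\sum_Xs_X$ is at most the number of active nodes.

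Give each ordinary child $S$ the target's label on $S\setminus B_S$, and give each special child the label $0$. The vertex $o$ takes the label of the child it contains. This defines a terminal-separating cut in the final graph of the interpolation learner. Its weight has three contributions.

1. The edge from $o$ to $\mathbf 0$, the edges to $V\setminus X$, and the edges touching special children contribute at most $(2+s_X)L$. Here we use that $X$ and its special children are thin.
2. A cut edge between ordinary children either lies in $\partial C$ or has an end in some $B_S$. By (4), these edges contribute at most $13\,t(O_X)$.
3. An added unit edge is cut only if its child is special or has nonconstant target labels. Each child has at most one such edge. By (4), these edges contribute at most $s_X+13\,t(O_X)$.

Proposition 6 and Claim 17 bound the total number of interpolation mistakes by
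$$O\Big(\sum_X\big[(1+s_X)L+t(O_X)\big]\Big)=O(\rho).$$
The base learner therefore makes $O(\rho)=O(d)$ mistakes, which proves the theorem. ∎

### A.6 Proofs of Corollaries 10 and 11

If one label occurs at most $s$ times, predicting the majority of the labels seen so far makes at most $2s+1$ mistakes.

In Corollary 10, we may take $s=\rho/\eta$. Conversely, every set of $\lfloor\rho/\Delta\rfloor$ vertices is shattered by $\mathcal C(\rho)$.

For Corollary 11, the edges of the torus form $\ell$ triangles and three long cycles. Each of these on which the labeling is nonconstant contributes at least $2$ to the cut. Consider a nonconstant labeling of cut weight at most $4$. It must split a triangle, since otherwise it splits all three long cycles. It must also split a long cycle, since otherwise it splits all $\ell\ge3$ triangles. It therefore splits exactly one of each, so it differs from a constant labeling at a single vertex. Hence $d(4)\le3$.

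The unions of the first $j$ triangles, for $1\le j\le\ell-1$, form a chain in $\mathcal C(6)$. Binary search on this chain gives $d(6)\ge\lfloor\log_2(\ell-1)\rfloor$. ∎
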